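# On the Core of the Network Design Game on Planar and Minor-Free Networks: A Logarithmic Law in the Number of Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract** The core of the directed network design game may be empty. We ask what fraction of the true total cost can be charged without any coalition paying more than its stand-alone cost. Suppose that the network excludes a fixed minor and that the commodities fall into $\sigma$ classes, each having proportional routing costs and a common origin or a common destination. We prove that a fraction $\Omega(1/\log 2\sigma)$ can always be charged, however many customers there are. This order is best possible on planar networks, even when the routing costs of all commodities are proportional. If $\sigma$ is unrestricted, no constant fraction can be guaranteed even on networks of treewidth two. The positive result is an existence theorem; we do not give a polynomial-time algorithm.

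## 1 Introduction

The customers of a communication or distribution network must share the fixed cost of its arcs and the cost of routing their traffic. An allocation is *stable* if no coalition is charged more than it would pay for a network of its own. A stable allocation that covers the whole cost belongs to the core. Network games with nonempty cores were found by Granot and Hojati [12] and Tamir [17], but Megiddo [16] showed that the core can be empty already for Steiner trees. Kubo and Kasugai [15] therefore replaced the cost of each coalition by a Lagrangean lower bound and constructed a core vector of the resulting game. That vector is stable in the original game. The evidence that it covers most of the cost was computational.

We study the worst-case ratio between the true cost and the largest revenue of a stable allocation, which we call the *core gap*. For location games it is the integrality gap of a linear program (Goemans and Skutella [11]). For any network design game with $n$ players it is at most $1+\ln n$, by the greedy analysis of set covering [7]. This order cannot be improved on general networks, even if all traffic goes to one hub.

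Physical networks, however, are often close to planar. For directed Steiner trees with $k$ terminals, the flow relaxation has gap $O(\log^2 k)$ on planar networks [5] and constant gap on quasi-bipartite networks excluding a fixed minor [9]. Length-constrained problems on planar networks are treated in [4]. On general undirected networks with $h$ commodities and proportional routing costs, the flow relaxation has gap $\Theta(\log h)$ [10]. As far as we know, no bound better than $O(\log n)$ has been published for the core gap of the directed game on planar networks.

We show that on such networks the right parameter is the number of hubs. Let $\sigma$ be the number of classes into which the commodities can be divided so that each class has proportional routing costs and a common origin or a common destination.

* If the network excludes a fixed minor, the core gap is $O(\log 2\sigma)$ (Theorem 1).
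* On planar networks it can be $\Omega(\log\sigma)$, even if all routing costs are proportional (Theorem 2).
* Under the same condition on the costs, it is unbounded on networks of treewidth two (Theorem 3).

Treating the classes one at a time would lose a factor $\sigma$. To lose only a logarithm, we show that after a random sample of coalitions has built its networks, the remaining cost of serving an entire class is exponentially small in the sampling rate. The main tool is a theorem on Kempe chains in sparse graphs.

Several ideas come from earlier work. Our sampling argument follows Clarkson and Shor [8] and is in the spirit of quasi-uniform sampling [19, 3], which Browne and Chang [2] recently applied to covering by balls in planar graphs. Kempe chains and minors are studied by Kriesell and Mohr [14]. Obtaining a minor from overlapping paths through a double subdivision is a device of Korhonen and Lokshtanov [13]. Our lower bounds simulate priorities by routing costs, as in [6], and Theorem 2 adapts Alon's use of pseudo-lines for $\varepsilon$-nets [1].

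Section 2 defines the game and its parameters. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 closes with some open questions.

## 2 Problem Definition and Preliminaries

Let $G(N,A)$ be a directed graph with $n$ nodes, in which parallel arcs are allowed. Let $K$ be a nonempty finite set of commodities. Commodity $k$ travels from $O(k)$ to $D(k)\ne O(k)$, and we assume that $G$ contains such a path. Arc $e$ has a fixed cost $F_e\ge0$ and a routing cost $d^k_e\ge0$ for commodity $k$.

A *design* is a set $H\subseteq A$. We write $F(H)$ for its fixed cost and $d^k(H)$ for the least routing cost of a path from $O(k)$ to $D(k)$ in $H$, which is $\infty$ if there is no such path. The players are the nodes, and

$$c(S)=\min_{H\subseteq A}\Big\{F(H)+\sum_{k\in K(S)}d^k(H)\Big\}\qquad(S\subseteq N).\tag{1}$$

As in [15], $K(S)$ consists of the commodities whose origin lies in $S$ (Case 1), whose destination lies in $S$ (Case 2), or which have at least one end in $S$ (Case 3). Our three theorems hold in each case.

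**Definition 1** *A vector $x\in\mathbb R^N$ is stable if $\sum_{i\in S}x_i\le c(S)$ for all $S\subseteq N$. Let $c^*(N)$ be the largest value of $\sum_{i\in N}x_i$ over stable vectors. The core gap is $c(N)/c^*(N)$, with $0/0=1$.*

The core is nonempty exactly when the gap is 1. Since $c$ is monotone, the positive part of a stable vector is stable. We may therefore require $x\ge0$, and linear programming duality gives

$$c^*(N)=\min\Big\{\sum_S\lambda_S\,c(S)\ :\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S\ge1\ \text{ for all } i\in N\Big\}.\tag{2}$$

**Definition 2** *For a positive integer $\delta$, an undirected graph is $\delta$-sparse if each of its simple minors has at most $\delta$ times as many edges as vertices. A network is $\delta$-sparse if its underlying undirected graph is.*

Planar networks are 3-sparse, and networks without a $K_r$ minor are $O(r\sqrt{\log r})$-sparse [18].

**Definition 3** *A set of commodities has proportional routing costs if $d^k_e=w_k\ell_e$ for some arc lengths $\ell_e\ge0$ and volumes $w_k>0$. It is a class if, in addition, its members all have the same origin or all have the same destination. We denote by $\sigma$ the least number of classes that partition $K$.*

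Thus, if all routing costs are proportional and every commodity starts or ends at one of $\tau$ hubs, then $\sigma\le2\tau$.

Any upper bound must depend on $\delta$. Take a hub and $2g$ relay nodes, each joined to the hub by an arc of fixed cost 1. For every set of $g$ relays, add a customer who has free arcs to these relays and sends one commodity to the hub. Let all routing costs be zero. In Case 1 we have $c(N)=g+1$. Giving weight $1/g$ in (2) to the set of customers of each relay shows that $c^*(N)\le2$. Here $\sigma=1$, and the network is $(2g+1)$-sparse because $2g+1$ nodes meet all its arcs.

## 3 Core Gap on Sparse Networks

We begin with a statement about colored graphs. Colorings need not be proper. A *chain* is a connected component of the subgraph induced by two distinct colors, provided that the component contains both colors. Its two color classes are its *sides*. A vertex may lie in arbitrarily many chains.

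**Lemma 1** *For every $\delta$ there is an integer $\Delta=O(\delta^2\log2\delta)$, $\Delta\ge1$, with the following property. In any colored $\delta$-sparse graph $Q$, one side of every chain can be selected at random so that each vertex lies in at most $\Delta$ selected sides in expectation.*

**Proof:** Put $r=4096\delta+1$ and $\Delta=\mu r^2$, where $\mu$ is the least positive integer such that

$$30\,r^2(\mu r^2)^3e^{-\mu/8}<\frac1{2r}.\tag{3}$$

Then $\mu=O(\log r)$. By the minimax theorem, it suffices to prove, for all nonnegative integer vertex weights $w$, that

$$\sum_{\text{chains}}\min\{w(\text{first side}),\,w(\text{second side})\}\le\Delta\sum_v w(v).\tag{4}$$

We suppose that (4) fails and construct a minor of $Q$ with minimum degree greater than $2\delta$.

*Step 1: an auxiliary graph.* Place $w(v)$ tokens on each vertex $v$, and give them the color of $v$. In every chain, match as many tokens of one side as possible to tokens of the other side. The union of these matchings is a graph $J$ with more than $\Delta$ edges per token. The neighbors of any token have pairwise distinct colors. For each edge of $J$, fix a path of $Q$ that joins the vertices of its two tokens and uses only their two colors.

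Pass to a nonempty subgraph of $J$ with minimum degree at least $\Delta$. Then split tokens of large degree into several tokens on the same vertex, dividing their edges among them. We may thus assume that all degrees lie between $\Delta$ and $2\Delta$. Let $m$ be the number of tokens.

*Step 2: random types.* Give each color an independent, uniformly random *type* $(a,b)\in\{1,\dots,r\}^2$. Vertices and tokens inherit the type of their color. A token is *balanced* if, for every type, it has between $\mu/2$ and $4\mu$ neighbors of that type. Each of these counts is binomial with mean in $[\mu,2\mu]$. By Chernoff's bounds, a token is unbalanced with probability at most $2r^2e^{-\mu/8}$.

Call a token *principal* if its type has the form $(a,a)$. Let $m_1$ be the number of principal tokens, and let $m_2$ be the number of tokens within distance three of an unbalanced token. A ball of radius three in $J$ has at most $15\Delta^3$ tokens. Hence (3) gives $\mathbb E m_2<m/(2r)$, while $\mathbb E m_1=m/r$. Fix types for which $m_1>2m_2$.

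*Step 3: links.* A *link* is a path of four balanced tokens in $J$ with types

$$(a,a),\ (a,b),\ (b,a),\ (b,b)\qquad(a\ne b).$$

We say that it leads from its first token to $b$, and from its last token to $a$. At most $(4\mu)^3$ links lead from a given token to a given value. More than $m_1/2$ principal tokens have only balanced tokens within distance three, and each of these is an end of at least $(r-1)(\mu/2)^3$ links. The number of links therefore exceeds

$$m_1(r-1)\mu^3/32=128\,\delta\mu^3m_1.$$

Repeatedly delete a principal token whose remaining links lead to at most $2\delta$ values, together with those links. Each deletion removes at most $128\,\delta\mu^3$ links, so some links survive. Every surviving principal token has surviving links to more than $2\delta$ values.

*Step 4: the minor.* Each surviving link gives a walk in $Q$ made of three of the paths fixed in Step 1. Let $Q'$ be the union of these walks. Initially, *label* each vertex of $Q'$ by the first coordinate of its type. A *piece* is a connected component of the subgraph of $Q'$ induced by one label. It is *rooted* if it contains the vertex of a surviving principal token.

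A vertex of $Q'$ of type $(a,a)$ lies on the first or last path of a link. All vertices of that path have label $a$, so the vertex lies in a rooted piece. We shall change labels only in unrooted pieces, and we maintain the property that a vertex of type $(a,b)$ has label $a$ or $b$.

Consider an unrooted piece. It contains no vertex whose type has equal coordinates. In $Q'$, a vertex of type $(a,b)$ with $a\ne b$ has neighbors only of types $(a,a)$, $(a,b)$ and $(b,a)$. Hence the piece contains only types $(a,b)$ and $(b,a)$ for a single pair $a\neq b$, and it and all its neighbors have label $a$ or $b$. It has an outside neighbor, since every component of $Q'$ contains the vertex of a surviving principal token. Give the piece the other of the two labels. It then merges with its neighboring pieces, so the number of pieces decreases. Repeating this, we make all pieces rooted.

Now take a piece with label $a$ and a surviving principal token on it. The walk of a link from this token to $b$ has only labels $a$ and $b$, and it ends at a vertex with label $b$. So the piece is adjacent to a piece with label $b$. This holds for more than $2\delta$ values of $b$. Contracting the pieces gives a minor with minimum degree greater than $2\delta$, a contradiction. ■

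For the rest of this section, $G$ is $\delta$-sparse and $\Delta$ is as in Lemma 1. We first consider one class, with lengths $\ell$ and common destination $z$. A class with a common origin is treated in the same way with all arcs reversed.

For a design $H$, let $\ell_H(v)$ be the distance from $v$ to $z$ in $H$. Fix a shortest-path tree $T_H\subseteq H$, directed toward $z$ and spanning the nodes of finite distance. For a node $v$ of $T_H$ and a design $U$, define the *leg* $P(v,H,U)$ as follows. It is the set of arcs on the path of $T_H$ from $v$ to the first node $y$ with $\ell_U(y)\le\ell_H(y)$. We allow $y=v$, and the node $z$ always qualifies. A leg can only shrink when $U$ grows, and

$$\ell_{U\cup P(v,H,U)}(v)\le\ell_H(v).\tag{5}$$

**Lemma 2** *Let $H_1,\dots,H_s$ be a list of designs, with repetitions allowed. Put $T_i=T_{H_i}$ and $U_{ij}=\bigcup_{m\ne i,j}H_m$. For each $i$, the arcs of $T_i$ can be given random sets of indices $j\ne i$, called their partners in $T_i$, so that the following hold.*

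*(a) Each arc of $T_i$ has at most $\Delta$ partners in $T_i$ in expectation.*

*(b) In every outcome, for all $i\ne j$ and every common node $v$ of $T_i$ and $T_j$, either all arcs of $P(v,H_i,U_{ij})$ have partner $j$ in $T_i$, or all arcs of $P(v,H_j,U_{ij})$ have partner $i$ in $T_j$.*

**Proof:** At each node $u\ne z$ that lies in some tree, order the indices of the trees containing $u$ by $\ell_{H_i}(u)$, breaking ties by index. Color $u$ with the first index. Apply Lemma 1 to the underlying undirected graph induced by the colored nodes.

Let $e$ be the arc of $T_i$ leaving $u$.

* If $i$ is first at $u$, the partners of $e$ are those $j$ for which $u$ lies in the selected side of a chain with colors $i$ and $j$.
* If $i$ is second at $u$, the only partner of $e$ is the first index at $u$.
* Otherwise $e$ has no partner.

Then (a) follows from Lemma 1.

For (b), let $u$ be the tail of an arc of $P(v,H_i,U_{ij})$. Then $\ell_{H_i}(u)<\ell_{U_{ij}}(u)\le\ell_{H_m}(u)$ for all $m\ne i,j$. Hence either $u$ has color $i$, or $u$ has color $j$ and $i$ is second at $u$. In the latter case the arc has partner $j$. So (b) holds if no tail on this leg has color $i$. Symmetrically, it holds if no tail on the other leg has color $j$.

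Otherwise, the tails on the two legs form a connected set, since both legs start at $v$. This set uses exactly the colors $i$ and $j$, so it lies in one chain. If the side of color $i$ is selected, every arc of the first leg has partner $j$. If the other side is selected, every arc of the second leg has partner $i$. ■

Now give each commodity a finite budget $b_k\ge0$, and say that $H$ *serves* $k$ if $d^k(H)\le b_k$. A *fractional design* is a vector of weights $\lambda_H\ge0$ such that the designs serving any given commodity have total weight at least 1. A *sample* from $\lambda$ is a random multiset in which the multiplicities of the designs $H$ are independent Poisson variables with means $128\Delta\lambda_H$.

**Lemma 3** *Let $\lambda$ be a fractional design, and let $U$ be the union of all designs in $R\ge1$ independent samples from $\lambda$. For any one class, we can associate with each design $H$ a set $H^*\subseteq H$, depending on the samples, so that the following hold.*

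*(a) $\Pr[e\in H^*]\le2^{-R}$ for every $e\in H$.*

*(b) In every outcome and for every commodity $k$ of the class, the designs $H$ for which $U\cup H^*$ serves $k$ have total weight at least $1/2$.*

**Proof:** Given a multiset $\mathcal S$ of designs and two further designs $H,H'$, list all of them in uniformly random order and apply Lemma 2. For $e\in T_H$, let $\pi(e,H,H';\mathcal S)$ be the probability that the entry $H'$ is a partner of $e$ in the tree of the entry $H$. Write $U_{\mathcal S}$ for the union of the designs in $\mathcal S$. Lemma 2(b) gives

$$\pi(e,H,H';\mathcal S)+\pi(e',H',H;\mathcal S)\ge1\tag{6}$$

whenever $e\in P(v,H,U_{\mathcal S})$ and $e'\in P(v,H',U_{\mathcal S})$ for some $v$. Lemma 2(a) gives

$$\sum_{H'\in\mathcal S}\pi(e,H,H';\mathcal S-H')\le\Delta,\tag{7}$$

where the sum counts multiplicities and $\mathcal S-H'$ is obtained by removing one copy of $H'$.

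Let $\mathcal S$ be a sample. A Poisson variable $Z$ satisfies $\mathbb E[Zf(Z-1)]=\mathbb EZ\cdot\mathbb Ef(Z)$. Applying this to each multiplicity in (7) and dividing by $128\Delta$, we obtain

$$\mathbb E\sum_{H'}\lambda_{H'}\,\pi(e,H,H';\mathcal S)\le\frac1{128}.\tag{8}$$

Call the arc $e$ of $T_H$ *busy* in $\mathcal S$ if the sum in (8) is at least $1/8$. By Markov's inequality, this has probability at most $1/16$.

Let $H^*$ consist of the arcs of $T_H$ that are busy in at least $R/2$ of the samples. By independence, $\Pr[e\in H^*]\le2^R16^{-R/2}=2^{-R}$. This proves (a).

For (b), fix $k$ and put $v=O(k)$. Call a design $H$ serving $k$ *obstructed* in a sample $\mathcal S$ if $P(v,H,U_{\mathcal S})$ contains an arc $e_H$ that is not busy. Let $\beta$ be the total weight of the obstructed designs. Apply (6) with $e=e_H$ and $e'=e_{H'}$, multiply by $\lambda_H\lambda_{H'}$, and sum over all ordered pairs of obstructed designs, including equal pairs. This gives

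$$\beta^2\le2\sum_{H\text{ obstructed}}\lambda_H\sum_{H'}\lambda_{H'}\,\pi(e_H,H,H';\mathcal S)\le\frac\beta4 .$$

Thus $\beta\le1/4$ in every sample. Consequently, the designs obstructed in at least $R/2$ samples have total weight at most $1/2$.

The remaining designs that serve $k$ have total weight at least $1/2$. Let $H$ be one of them. The leg $P(v,H,U)$ is contained in $P(v,H,U_{\mathcal S})$ for each sample $\mathcal S$, so each of its arcs is busy in more than $R/2$ samples. The leg therefore lies in $H^*$, and (5) shows that $U\cup H^*$ serves $k$. ■

The samples in Lemma 3 do not depend on the class. All classes can therefore share them.

**Proposition 1** *Suppose that $G$ is $\delta$-sparse and that $K$ is partitioned into $\sigma$ classes. Put $R=\lceil\log_2\sigma\rceil+2$. For every fractional design $\lambda$, some design serves all commodities and has fixed cost at most $256\Delta R\sum_H\lambda_HF(H)$.*

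**Proof:** Keep the network, routing costs and budgets fixed. Let $\mathrm{opt}(F)$ be the least fixed cost of a design serving all commodities. Let $\theta$ be the least number such that $\mathrm{opt}(F)\le\theta\sum_H\lambda_HF(H)$ for all $F\ge0$ and all fractional designs $\lambda$. Taking the cheapest serving design for each commodity shows that $\theta\le|K|$.

Fix $F$ and $\lambda$, and put $W=\sum_H\lambda_HF(H)$. Draw $R$ samples, and let $U$ be the union of their designs. Then $\mathbb EF(U)\le128\Delta RW$.

For each class and each $H$, give weight $2\lambda_H$ to the design $U\cup H^*$ of Lemma 3. By Lemma 3(b), these weights together form a fractional design. Let $F'$ be obtained from $F$ by making the arcs of $U$ free, and let $W'$ be the cost of the new fractional design under $F'$. By Lemma 3(a),

$$\mathbb EW'\le2\sigma2^{-R}W\le W/2 .$$

In every outcome, $\mathrm{opt}(F)\le F(U)+\mathrm{opt}(F')\le F(U)+\theta W'$. Taking expectations gives $\theta\le128\Delta R+\theta/2$. Since $\theta$ is finite, $\theta\le256\Delta R$. ■

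We can now bound the core gap.

**Theorem 1** *A network design game on a $\delta$-sparse network with $\sigma$ classes of commodities has core gap at most*

$$\Gamma=512\,\Delta\,(\lceil\log_2\sigma\rceil+2)=O(\delta^2\log2\delta\cdot\log2\sigma).$$

**Proof:** Let $(\lambda_S)$ be optimal in (2), and let $H_S$ attain the minimum in (1). Put

$$W=\sum_S\lambda_SF(H_S),\qquad\rho_k=\sum_{S:\,k\in K(S)}\lambda_S\,d^k(H_S).$$

Then $c^*(N)=W+\sum_k\rho_k$. Set $b_k=2\rho_k$.

The coalitions with $k\in K(S)$ have total weight at least 1. Among them, those with $d^k(H_S)>b_k$ have total weight at most $1/2$. Hence the weights $2\lambda_S$ on the designs $H_S$ form a fractional design of cost $2W$. By Proposition 1,

$$c(N)\le\Gamma W+2\sum_k\rho_k\le\Gamma c^*(N).\qquad■$$

The theorem also yields a lower bound game in the sense of [15] with a guarantee for every coalition. Let $c^*(S)$ be the largest stable revenue in the game restricted to the players in $S$. The same proof, applied to the commodities in $K(S)$, gives

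$$c(S)/\Gamma\le c^*(S)\le c(S)\qquad(S\subseteq N).$$

An optimal stable vector for $N$ remains stable when restricted to any $S$, so it belongs to the core of $(N;c^*)$.

## 4 Lower Bounds on the Core Gap

Both constructions use the following kind of network. Some arcs are *switches* and have positive fixed costs. All other arcs have fixed cost zero. Every arc and every commodity has a nonnegative integer *rank*. A path from $O(k)$ to $D(k)$ is *admissible* if none of its arcs has rank greater than that of $k$.

**Lemma 4** *Suppose that each commodity $k$ has a set $X_k$ of $q$ switches such that:*

*(i) every admissible path for $k$ uses a switch of $X_k$;*

*(ii) each switch of $X_k$ is the only switch on some admissible path for $k$;*

*(iii) every set of switches meeting all the sets $X_k$ has more than a fraction $\eta$ of the total fixed cost.*

*Then, after attaching two pendant nodes per commodity, there are proportional routing costs for which the core gap exceeds $\eta q$.*

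**Proof:** Give each commodity a new origin and a new destination, joined to the old ones by free arcs of rank 0. For a large number $M$, put

$$\ell_e=M^{2\,\mathrm{rank}(e)},\qquad w_k=M^{-2\,\mathrm{rank}(k)-1}.$$

An arc costs commodity $k$ at most $1/M$ if its rank does not exceed that of $k$, and at least $M$ otherwise. So for large $M$, condition (i) shows that $c(N)$ is at least the least cost of a set meeting all $X_k$. By (iii), this number exceeds $\eta F(A)$, and it does not depend on $M$.

For a switch $e$, let $S_e$ consist of both ends of every commodity $k$ with $e\in X_k$. By (ii), $c(S_e)\le F_e+|K||A|/M$ in each of Cases 1–3. In (2), give weight $1/q$ to each $S_e$. Give weight 1 to the coalition of all nodes that are not ends of commodities, whose cost is zero. Thus $c^*(N)\le F(A)/q+O(1/M)$, and the claim follows for large $M$. ■

**Theorem 2** *For every positive integer $q$ there is a game on a planar acyclic network, with proportional routing costs, $\sigma=128q^3\,16^q$ commodities and $O(\sigma^2)$ nodes, whose core gap exceeds $q/8$.*

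**Proof:** Put $t=2q$ and $B=4t2^t$. The *points* are the integer pairs $(x,y)$ with $1\le x\le t$ and $1\le y\le2tB$. The *lines* are $y=ax+b$, for integers $1\le a\le B$ and $1\le b\le tB$. There are $2t^2B$ points and $tB^2=\sigma$ lines. Each line contains $t$ points, and each point lies on at most $B$ lines.

For each line $k$, choose independently a uniformly random set $X_k$ of $q$ of its points. Let $X$ be a set of at most $t^2B/4$ points. It has at most $t^2B^2/4$ incidences with the lines. Hence at least half of the lines have $q$ or more points outside $X$. For each such line, $X_k$ misses $X$ with probability at least $2^{-t}$. So $X$ meets all $X_k$ with probability at most

$$\exp(-2^{-t}tB^2/2)=\exp(-2t^2B).$$

There are at most $2^{2t^2B}$ sets $X$. We may therefore fix the sets $X_k$ so that any set meeting all of them contains more than $1/8$ of the points.

For the line $k$ given by $y=ax+b$, define a function $g_k$ on $[0,t+1]$. At an integer $x$, put $g_k(x)=ax+b$ if $(x,ax+b)\in X_k$, and $g_k(x)=ax+b+1/4$ otherwise. Interpolate linearly between consecutive integers. All slopes of $g_k$ lie in $[a-\frac14,a+\frac14]$.

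Draw an *upper lane* along the graph of $g_k+\frac1{10}$ and a *lower lane* along the graph of $g_k-\frac1{10}$, both directed to the right. At each point $(x,y)$, draw a vertical switch of fixed cost 1 from $(x,y+\frac1{10})$ down to $(x,y-\frac1{10})$. We identify the switch with the point.

Distinct lanes with the same value of $a$ are disjoint, and lanes with different values of $a$ meet at most once. At an integer abscissa, the height of a lane is $\pm\frac1{10}$, $\frac3{20}$ or $\frac7{20}$ modulo 1. So no lane meets the interior of a switch. Placing nodes at all intersections and at all ends of lanes and switches gives a planar acyclic network with $O(\sigma^2)$ nodes.

Commodity $k$ goes from the left end of its upper lane to the right end of its lower lane. This commodity and the arcs of its lanes have rank $B-a$. Switches have rank 0. Condition (ii) of Lemma 4 holds, since commodity $k$ can follow its upper lane, descend at any point of $X_k$, and continue on its lower lane. Condition (iii) holds with $\eta=1/8$.

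For (i), consider a lane that commodity $k$ may use. It belongs to a line of slope $a'\ge a$. If $a'>a$, its height above the graph of $g_k$ increases from left to right. If $a'=a$, it never meets that graph. In neither case does it lead from a position strictly above the graph to a position on or below it.

An admissible path starts above the graph and ends below it. It must therefore use a switch $(x,y)$ with $y-\frac1{10}\le g_k(x)<y+\frac1{10}$. This forces $g_k(x)=y$, that is, $(x,y)\in X_k$. Lemma 4 completes the proof. ■

Consider any minor-closed family that contains all planar graphs but not all graphs. By Theorems 1 and 2, the worst core gap on this family with at most $\sigma$ classes is $\Theta(\log2\sigma)$. Theorem 2 also shows that, for unrestricted traffic, the general bound $O(\log n)$ is tight on planar networks.

Next we show that the dependence on $\sigma$ cannot be removed even on networks of treewidth two, that is, on subgraphs of series-parallel graphs.

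**Theorem 3** *For every positive integer $q$ there is a game on an acyclic network of treewidth at most two, with proportional routing costs, whose core gap exceeds $q/2$. Its number $n$ of nodes satisfies $\log\log n=O(q\log2q)$.*

**Proof:** Put $D=8q$ and $h=16q^2$. Take a complete ordered $h$-ary tree with leaves on level 1 and root on level $D+1$. Call its non-root vertices *items*, and list them in postorder as $u_1,\dots,u_L$. Let the rank of an item be its position in preorder. For $m\ge i$, we have $\mathrm{rank}(u_m)\le\mathrm{rank}(u_i)$ exactly when $u_m$ is $u_i$ or an ancestor of $u_i$.

*The network.* Let $Z$ be the binary tree of all 0–1 strings of length at most $L$. A string declares the item $u_i$ *present* if its $i$th bit is 1. Take two copies $\omega'$ and $\omega''$ of every string $\omega$. In each copy of $Z$, direct free arcs of rank 0 toward the empty string.

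For each string $\omega$ of length $i$ that ends in 1, add a switch from $\omega'$ to $\omega''$. It has the rank of $u_i$, and its fixed cost is $2^{-i}$ divided by the number of items on the level of $u_i$. The total fixed cost is $D/2=4q$. The network is acyclic. It is a subgraph of the Cartesian product of a tree and an edge, so it has treewidth at most two.

Consider a string $\omega$ of length $j$ and an index $i\le j$ with the following properties: $u_j$ is $u_i$ or an ancestor of $u_i$; both items are present; and exactly $q$ items on the path from $u_i$ to $u_j$ are present. For each such pair, create a commodity with the rank of $u_i$. It goes from $\omega'$ to the second copy of the prefix of $\omega$ of length $i$.

Every path for this commodity uses exactly one switch, located at a prefix of $\omega$ of some length $m$ with $i\le m\le j$. The path is admissible exactly when $u_m$ is one of those $q$ present items. This defines the set $X_k$ and gives (i) and (ii) of Lemma 4.

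*The cost of meeting all sets.* Let $X$ be a set of switches meeting every $X_k$. Choose a uniformly random string of length $L$. Call a present item $u_i$ *bought* if the switch at the prefix of length $i$ belongs to $X$, and *open* otherwise. Let $o_m$ be the probability of being open, averaged over the items on level $m$. Then

$$F(X)=\sum_{m=1}^D\Big(\frac12-o_m\Big).\tag{9}$$

Define numbers $\alpha(u)$ and $\alpha^+(u)$ from the leaves upward. Put $\alpha(u)=0$ for a leaf. Otherwise, let $\alpha(u)$ be the largest value of $\alpha^+$ among the children of $u$. For an item $u$, put

$$\alpha^+(u)=\begin{cases}\alpha(u)&\text{if $u$ is absent,}\\ \alpha(u)+1&\text{if $u$ is open,}\\ 0&\text{if $u$ is bought.}\end{cases}$$

All these numbers are at most $q-1$. Otherwise some upward path would contain $q$ open items and no bought item, and $X$ would miss the set of the corresponding commodity.

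Fix a vertex $u$ with children $v_1,\dots,v_h$. Call $v_i$ a *record* if $\alpha(v_i)>\max\{0,\alpha^+(v_1),\dots,\alpha^+(v_{i-1})\}$. This event is determined by the bits preceding the bit of $v_i$. A record is therefore absent with conditional probability $1/2$. Each absent record raises the running maximum, which can happen at most $q-1$ times. Hence the expected number of records is at most $2q$.

If $\alpha(v_i)\le\alpha(u)$, then $\alpha(v_i)+\mathbf 1[v_i\text{ open}]\le\alpha(u)$. If $\alpha(v_i)>\alpha(u)$, then $v_i$ is a record, and $\alpha(v_i)+\mathbf 1[v_i\text{ open}]\le q$. Summing over the children gives

$$\sum_{i=1}^h\big(\alpha(v_i)+\mathbf 1[v_i\text{ open}]\big)\le h\,\alpha(u)+q\cdot(\text{number of records}).$$

Let $\alpha_m$ be the average of $\mathbb E\alpha$ over level $m$. Taking expectations and averaging over level $m+1$, we get

$$\alpha_m+o_m\le\alpha_{m+1}+2q^2/h=\alpha_{m+1}+1/8 .$$

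Since $\alpha_1=0$ and $\alpha_{D+1}<q$, it follows that $\sum_mo_m<q+D/8=2q$. By (9), $F(X)>2q$. Thus (iii) of Lemma 4 holds with $\eta=1/2$, and the gap exceeds $q/2$.

Finally, pendant nodes preserve the bound on treewidth. We have $L\le2h^D$ and $n=O(L2^L)$, which gives the bound on $n$. ■

Theorems 2 and 3 concern all stable vectors. They therefore apply to the Lagrangean allocation of [15], and to the core of any other game whose costs are lower bounds on the true costs.

## 5 Concluding Remarks

On networks excluding a fixed minor, a stable allocation can always recover a fraction $\Omega(1/\log2\sigma)$ of the true cost, and on planar networks this order is exact. With proportional routing costs and a fixed number of hubs, the recoverable fraction does not deteriorate as customers are added.

Three questions remain. First, Theorem 1 bounds the optimum of a linear program with exponentially many constraints. We have not shown that an allocation with this guarantee can be found in polynomial time, nor that the Lagrangean allocation attains it. Second, our constants are large, and the upper and lower bounds differ in their dependence on $\delta$. We do not know whether $O(\delta+\log\sigma)$ holds. Third, both lower bounds use directed arcs and routing costs of very different magnitudes. It would be interesting to know whether the dependence on $\sigma$ disappears on planar networks that are undirected with proportional routing costs, or that have no routing costs.
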